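# Context-Based Dynamic Pricing with Online Clustering and Unequal Costs: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer that prices $n$ products over $T$ periods to maximize profit. The products share $m$ unknown demand functions, which may be arbitrarily close to one another. Priced alone, a product with $N$ views has regret of order $\sqrt N$. We show that clustering cannot improve this worst-case rate when unit costs are equal, but lowers it to $N^{1/4}$ in a large catalog whose costs are spread out. For generalized linear demand and fixed $m\ge2$, we determine the minimax regret for every cost vector and every arrival sequence, up to logarithmic factors. A polynomial-time policy attains it without knowing $m$. With evenly spaced costs and equal traffic, the rate is $\sqrt T+n^{3/4}T^{1/4}$. If in addition no cluster is small, it is $\sqrt{T/n}+n^{3/4}T^{1/4}$, which can be as low as $T^{2/5}$. For nonparametric demand with $s$ derivatives, the optimal regret per product in a large catalog is of order $N^{s/(4s-4)}$.

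## 1. Introduction

Online retailers price tens of thousands of products, and they learn about demand mainly from the prices they have tried. For a single product viewed $N$ times, the best possible regret is of order $\sqrt N$ (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Sales near the optimal price reveal the level of demand but not its slope, so the slope must be learned by posting wrong prices. For a low-sale product, this consumes a large share of the profit.

Miao et al. (2022) documented how common such products are at Alibaba and proposed pooling products with the same demand. Suppose that $n$ equally popular products form $m$ clusters whose parameters are at least $\gamma$ apart. Their policy then has regret $\tilde O(n^2/\gamma^4+\sqrt{mT})$, against $\tilde O(\sqrt{nT})$ for separate pricing. This is an improvement only after each product has received about $n^2/\gamma^8$ views. It leaves open how much clustering is worth when there are many products, each has few views, and no gap is guaranteed.

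Miao et al. maximize revenue. They note that profit is the better measure and that their analysis extends to it. We find that the two objectives give different answers. Under revenue, clustering without a gap has no worst-case value, even with two clusters. Under profit, it can change the exponent of the regret.

The reason is that products with the same demand and different costs have different optimal prices. Together they trace out their demand curve without any experiment. The difficulty is that the retailer does not know which products lie on which curve, and it must find this out from data collected at the prices it has chosen.

### 1.1 Contributions of this paper

The table gives our minimax rates, up to logarithmic factors, for a fixed number $m\ge2$ of clusters, no gap, and $N=T/n$ views per product.

| Demand | Costs | Minimax regret |
|---|---|---|
| Generalized linear | Equal (includes revenue) | $n\sqrt N$ |
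| Generalized linear | Evenly spaced | $nN^{1/4}+\sqrt T$ |
| Generalized linear, no small cluster | Evenly spaced | $nN^{1/4}+\sqrt N$ |
| Nonparametric, $s\ge2$ derivatives, $n\ge N^4$ | Evenly spaced | $nN^{s/(4s-4)}$ |

The first two rows are cases of one formula. If product $i$ has cost $c_i$ and $N_i$ views, the minimax regret is
$$\tilde\Theta\Big(\sqrt T+\max_c\sum_{i=1}^n\min\big\{\sqrt{N_i},\,(c_i-c)^{-2}\big\}\Big).$$
For evenly spaced costs we also find the sharp dependence on $m$.

Our policy never estimates a partition of the products. It keeps a short common list of demand functions that explains every product's data. It experiments when two listed functions disagree about a product, and in rare random bursts that search for functions missing from the list.

### 1.2 Literature review

**Related literature in dynamic pricing.** The square-root barrier comes from demand curves that cross at an optimal price (Broder and Rusmevichientong 2012, Harrison et al. 2012). It persists with covariates (Zhao et al. 2024). Our lower bounds build on the usual two-point argument for this barrier.

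Regret can be lower when price variation is free, for example because of an incumbent price (Qiang and Bayati 2016), changing inventory (den Boer and Zwart 2015), or offline data (Bu et al. 2022). The last paper also finds an inverse-square law. The use of cost shifts to identify demand goes back to Wright (1928). In these works, the observations are known to come from one demand function.

**Related literature in clustering for pricing.** The closest work is Miao et al. (2022), whose demand model and individual estimator we adopt. Cheung et al. (2017) take a finite list of demand functions as known. Bastani et al. (2022) learn a Gaussian prior across products, and Zhang et al. (2025) transfer data between markets assumed to be similar. To our knowledge, no earlier result obtains less than square-root regret per product with unknown, unseparated clusters.

**Related literature in multi-armed bandits.** Online clustering under a gap was introduced by Gentile et al. (2014). Without a gap, Lee et al. (2023) and Lu and Zhang (2026) show that $n$ contexts in $m$ groups with $A$ arms have minimax regret $\tilde\Theta(\sqrt{m(n+A)T})$. This is never below $\sqrt{nT}$. Both papers sample at many accuracy levels to find groups of unknown size, and our random bursts are a version of that idea.

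**Related literature in online algorithms.** We maintain the common list by the weight doubling and randomized rounding used for online set cover (Alon et al. 2009). Here the ground set is a continuum and the sets depend on our own prices, so both steps need additional arguments.

### 1.3 Organization of the paper

Section 2 states the model. Section 3 gives the policy and the results for generalized linear demand. Section 4 treats nonparametric demand, and Section 5 concludes. The proofs are in the e-companion.

## 2. Problem Formulation

A retailer sells products $i\in[n]$ with unlimited inventory. Product $i$ has a known unit cost $c_i\in[\underline c,\overline c]$, where $\underline c<\overline c$. Each period $t\in[T]$, with $T\ge2$, proceeds as follows.

1. A customer views product $i_t$. The retailer observes $i_t$ and covariates $x_t=(1,z_t')'$, where $z_t\in\mathbb R^d$ and $\|z_t\|\le1$.
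2. The retailer posts a price $p_t\in[\underline p,\overline p]\subset[0,\infty)$.
3. The customer buys ($y_t=1$) with probability $\mu(u_t'\theta_{i_t})$, where $u_t=(x_t',p_t)'$. Otherwise $y_t=0$.

The link $\mu$ is known. The parameters $\theta_i=(\alpha_i',\beta_i)'\in\Theta$ are unknown.

The sequence $i_1,\dots,i_T$ is arbitrary and fixed in advance. Independent random arrivals are covered by conditioning on the sequence. Let $N_i$ be the number of views of product $i$. We discard products that are never viewed, so $N_i\ge1$.

**The firm's optimization problem and regret.** The expected profit is
$$r(p;\theta,x,c)=(p-c)\,\mu(\alpha'x+\beta p),$$
with maximizer $p^*(\theta,x,c)$. Writing $r_t(p)=r(p;\theta_{i_t},x_t,c_{i_t})$, the regret is
$$R(T)=\sum_{t=1}^T\mathbb E\big[\max_p r_t(p)-r_t(p_t)\big].$$
Revenue maximization is the case $c_i\equiv0$.

**Clusters of products.** The $\theta_i$ take at most $m$ distinct values. Let $\gamma\in[0,1]$ be any number such that distinct values are at least $\gamma$ apart. The choice $\gamma=0$ is always valid and is our main interest. Define
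$$\psi_i(c)=\min\big\{\sqrt{N_i},\,(\gamma+|c_i-c|)^{-2}\big\},\qquad \Psi_\gamma=\max_{c\in[\underline c,\overline c]}\sum_{i=1}^n\psi_i(c).$$

We call the catalog *uniform* if $c_i=\underline c+(\overline c-\underline c)i/n$ and the horizon consists of $N$ rounds, each with one view of every product. In that case, comparing the sum with an integral gives
$$\Psi_\gamma\asymp \frac nw+\frac1{w^2}\ \ \text{ with } w=\max\{\gamma,N^{-1/4}\},\qquad\text{so}\qquad \Psi_0\asymp nN^{1/4}+\sqrt N. \tag{1}$$

## 3. Pricing Policy and Main Results

### 3.1 Description of the pricing policy

**Parameter estimation.** Each product is estimated from its own data. With $\dot\Phi=\mu$ and sums taken over the past views of product $i$, let
$$\hat\theta_i\in\arg\min_{\theta\in\Theta}\sum_t\big(\Phi(u_t'\theta)-y_tu_t'\theta\big),\qquad V_i=I+\sum_tu_tu_t'.$$
Write $\|v\|_V^2=v'Vv$, and define the confidence sets
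$$\mathcal E_i(b)=\{\theta\in\Theta:\|\theta-\hat\theta_i\|_{V_i}\le b\}.$$

**The dictionary.** The products share a growing list $\mathcal L\subset\Theta$, called the *dictionary*, which meets every product's confidence set. New entries are drawn from a pool of weighted *candidates*. Each entry $\theta$ has a *radius* $\rho(\theta)$, which bounds its distance to the nearest true parameter with high probability.

**Setting the price.** An *experiment* posts $\underline p$ or $\overline p$ with equal probability. Experiments serve either as *tests*, which decide between entries, or as *audits*, which look for missing entries. In all other periods the policy prices myopically for one entry. We call it *Dictionary-and-Audit Pricing* (DAP).

---

**Algorithm 1. The DAP Algorithm**

**Input:** $B$ and $\Lambda$. Let $J=\lceil\log_2(T(LT+2))\rceil$, where $L$ bounds $\|\theta\|$ on $\Theta$.

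**Step 0. Initialization.** Put one point of $\Theta$ in $\mathcal L$, with radius $\sqrt\Lambda$, and use it as every $\hat\theta_i$. The pool is empty. Set $V_i=I$, $E_i=1$ and $a_i=0$ for all $i$.

For $t=1,\dots,T$, with $i=i_t$:

**Step 1. Neighborhood construction.** The neighborhood is $\mathcal L\cap\mathcal E_i(7B)$.

- The *leader* $\tilde\theta_t$ is a member with the smallest radius.
- A member $\theta$ is a *rival* if $\|\theta-\tilde\theta_t\|>2\rho(\theta)$.
- $D_t$ is the largest distance from the leader to a rival, or $0$ if there is none.
- $M_t$ is one plus the number of earlier myopic periods of product $i$ with this leader.

**Step 2. Pricing.**

- If $a_i>0$, experiment (an audit).
- Otherwise, if $E_i<M_tD_t^2$, experiment (a test).
- Otherwise, post $p^*(\tilde\theta_t,x_t,c_i)$ (a myopic period).

After an experiment, increase $E_i$ by one.

**Step 3. Individual estimation.** Observe $y_t$ and update $V_i$ and $\hat\theta_i$.

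**Step 4. Dictionary update.**

(a) For each nonempty slab $\{\theta\in\Theta: j/T\le\beta\le(j+1)/T\}$, $j\in\mathbb Z$, add its minimizer of $\|\theta-\hat\theta_i\|_{V_i}$ to the pool, with weight $2^{-J}$.

(b) While $\mathcal L\cap\mathcal E_i(5B)=\emptyset$, make a *pass* over the candidates in $\mathcal E_i(B)$. For each, toss a coin whose success probability is its weight, and then double its weight. On success, add it to $\mathcal L$ with radius $\sqrt\Lambda$.

(c) For each $\theta\in\mathcal L\cap\mathcal E_i(7B)$, replace $\rho(\theta)$ by $\min\{\rho(\theta),(\Lambda/2^{\lfloor\log_2E_i\rfloor})^{1/2}\}$.

**Step 5. Audit scheduling.** Let $k_t$ be one plus the number of periods before $t$ in which $\mathcal L$ or a radius changed. Draw $A_t\in\{0,\dots,T\}$ with
$$\mathbb P(A_t\ge b)=\frac1b\sqrt{\frac{k_t}T},\qquad b\in[T].$$
Replace $a_i$ by $\max\{a_i-1,A_t\}$.

---

The point $\hat\theta_i$ is itself a candidate, so Step 4(b) stops within $J+1$ passes. Hence the neighborhood is never empty. Each period requires $O(T)$ convex programs in dimension $d+2$ and polynomially many further operations. The policy does not use $m$, $\gamma$ or the $N_i$.

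### 3.2 Theoretical performance of the DAP algorithm

**Assumption A.** There are positive constants for which the following hold for all feasible $\theta,x,p,c$.

1. $\Theta$ is compact and convex, $\|\theta\|\le L$, and $\beta\le-l_0$. The link is twice continuously differentiable, with $\mu\in[l_0,1-l_0]$, $\dot\mu\in[l_1,L_1]$ and $|\ddot\mu|\le L_2$.
2. The maximizer $p^*$ lies in $(\underline p,\overline p)$, and $r(p^*)-r(p)\ge l_2(p-p^*)^2$.
3. There is a measure $\nu$ with $\int xx'\,d\nu\succeq\lambda I$ such that $\mathbb P(x_t\in\cdot\mid\mathcal F_{t-1})\ge\nu(\cdot)$, where $\mathcal F_{t-1}$ records everything before period $t$.

A-1 and A-2 hold for linear and logistic demand on suitable domains. An example is a neighborhood of $0.9-0.8p$, with prices in $[0,1]$ and costs in $[0,1/2]$.

A-3 is automatic without covariates. It holds for i.i.d. covariates with a nonsingular second moment, even if an adversary controls each draw with a fixed probability below one. It is stronger than the eigenvalue condition of Miao et al. (2022).

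Throughout, $C$ denotes a positive constant that depends only on the constants in A-1 and A-2 and on the price and cost ranges. Its value may change between uses. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ and the dependence on $d$ and $\lambda$. Let $\ell=\log((d+2)T)$.

**Theorem 1.** *Take $B=C_0\sqrt{(d+2)\ell/\lambda}$ and $\Lambda=C_1B^2/\lambda$, with $C_0,C_1$ large enough constants. For every cost vector and arrival sequence, DAP satisfies*
$$R(T)\le \frac{C}{\lambda^2}\Big((d+2)^2\ell^4\sqrt{mT}+(d+2)^5\ell^8\,m^2\,\Psi_\gamma\Big).$$

The proof has three parts. First, the dictionary has only $\tilde O(m)$ entries. Second, each pair of entries has a single *pivot cost* near which myopic prices can fail to tell them apart. Without covariates, it is the marginal revenue at the price where the two curves cross. A product pays about $\psi_i(c)$ for a pair with pivot $c$. Third, when the right entry is missing, audits improve the dictionary at a rate proportional to the profit being lost. This can happen only $\tilde O(m)$ times.

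For the lower bounds, let the covariates be i.i.d. Suppose also that $\Theta$ contains a disc of radius $l_0$, with center $\theta^\circ$, in the plane where the coefficients of $z$ vanish. Given the costs and arrivals, let $R_m^*$ be the minimax regret over instances with at most $m$ clusters.

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that the following hold for every cost vector, every arrival sequence and every $m\ge2$.*

*(a) For $\gamma\le\epsilon_0$, there are two parameters at least $\gamma$ apart such that any policy, even one that knows them, has regret at least $\Psi_\gamma/(C\log T)$ for some assignment of the products to them.*

*(b) If the products are split into $m-1$ groups with total views $T_1,\dots,T_{m-1}$, then $R_m^*\ge C^{-1}\sum_j\sqrt{T_j}$.*

*(c) If all $N_i=N$, then $R_m^*\ge C^{-1}n\min\{m^2N^{1/4},\sqrt N\}$.*

**Corollary 1.** *For fixed $m\ge2$, every cost vector and every arrival sequence,*
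$$R_m^*=\tilde\Theta\big(\sqrt T+\Psi_0\big).$$
*For a uniform catalog with $N\le n^4$, uniformly over $2\le m\le n$,*
$$R_m^*=\tilde\Theta\Big(\min\big\{\sqrt{nT},\ \sqrt{mT}+m^2n^{3/4}T^{1/4}\big\}\Big).$$

In a uniform catalog, the $\sqrt T$ term pays for the search for small clusters. It disappears when there are none.

**Theorem 3.** *Fix a known $\omega\in(0,1/4]$. Consider uniform catalogs with $n\ge8$ in which every cluster has at least $\omega n$ products. With no gap assumed, the minimax regret is*
$$\tilde\Theta\big(n^{3/4}T^{1/4}+\sqrt{T/n}\big).$$
*In particular, it is $\tilde\Theta(T^{2/5})$ when $n\asymp T^{1/5}$.*

**Remark 1 (Comparison with single-product pricing).** Separate pricing has regret $\tilde O(\sum_i\sqrt{N_i})$. With equal costs, $\Psi_0=\sum_i\sqrt{N_i}$, so separate pricing is already minimax optimal up to logarithms.

Now let the costs be drawn independently from a bounded density, with arbitrary fixed traffic. For each $c$, we have $\mathbb E\psi_i(c)\le CN_i^{1/4}$ and $\psi_i(c)\le\sqrt T$. Moving $c$ by $T^{-1/4}$ changes $\psi_i$ by at most a factor of four. A Chernoff bound on a grid therefore gives
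$$\mathbb E\Psi_0\le C\Big(\sum_iN_i^{1/4}+\sqrt T\log T\Big).$$
Thus the fourth-root law needs neither even spacing nor equal traffic.

**Remark 2 (Separated clusters).** DAP benefits from a gap without knowing it. Apart from the factor $m^2$, the term $n^2/\gamma^4$ of Miao et al. (2022) becomes $n/\gamma^2$ for arbitrary costs. By (1), it becomes $n/\gamma+1/\gamma^2$ for a uniform catalog.

**Remark 3 (Relaxing the cluster assumption).** Theorem 1 holds when $m$ is the least number of centers such that each $\theta_i$ is within $N_i^{-1/2}$ of one of them. We prove it in this form, which applies to every parameter configuration.

**Remark 4 (What is not sharp).** We have not optimized the powers of $d$, $\lambda$ or $\log T$. The dependence on $m$ is shown to be sharp only in the second part of Corollary 1.

## 4. Extension to Nonparametric Demand

The gain from unequal costs does not require a parametric model. Drop the covariates and scale prices to $[0,1]$. For an integer $s\ge2$, let $\mathcal D_s$ consist of the decreasing demand functions $F:[0,1]\to[l_0,1-l_0]$ with two properties:

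- $F$ has $s$ continuous derivatives, each bounded by $L$.
- For every $c\in[\underline c,\overline c]$, the profit $(p-c)F(p)$ has second derivative at most $-l_2$ and an interior maximizer $p^*(F,c)$.

Assume that $\mathcal D_s$ contains a $C^s$-ball of radius $l_0$ around some $F^\circ$. Constants may now depend on $s$.

**Theorem 4.** *Consider uniform catalogs with $n\ge N^4$ whose products have at most $m\ge2$ distinct, unknown demand functions in $\mathcal D_s$. A policy that does not know $m$ achieves*
$$R(T)=\tilde O\big(m^2\,n\,N^{s/(4s-4)}\big).$$
*Every policy has regret at least $C^{-1}nN^{s/(4s-4)}$ on some instance with two clusters.*

The exponent is $1/2$ at $s=2$, so two derivatives give no gain. It is $3/8$ at $s=3$ and $1/3$ at $s=4$, and it tends to the parametric value $1/4$. Smoothness matters because it limits how often two demand curves can cross at a significant angle.

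## 5. Conclusion

The worst-case value of clustering depends on the cost structure of the catalog. With equal costs, each product must pay for its own experiments. With spread costs, only the products near a few pivot costs must do so, and the regret per product falls from a square root to a fourth root.

Several questions remain. One is the sharp dependence on $d$. Another is the nonparametric rate for small catalogs. A third concerns limited inventory, where shadow prices act as unequal costs and may produce the same gain under a revenue objective. Our results are theoretical, and testing the policy on retail data is left for future work.

---

# E-Companion

## EC.1 Proof of Theorem 1

We use three consequences of A-1 and A-2.

- **(F1)** $r(p^*)-r(p)\le C(p-p^*)^2$, by Taylor's theorem.
- **(F2)** $p^*$ is $C$-Lipschitz in $(\theta,c)$. Indeed, adding A-2 for two profit functions $r,\tilde r$ gives $2l_2|p^*-\tilde p^*|^2\le\|\partial_p(r-\tilde r)\|_\infty|p^*-\tilde p^*|$.
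- **(F3)** Let $\chi=\mu/\dot\mu$. The marginal revenue $\varphi_{\theta,x}(p)=p+\chi(\alpha'x+\beta p)/\beta$ is $C$-Lipschitz in $p$. The first-order condition reads $\varphi_{\theta,x}(p^*(\theta,x,c))=c$.

Let $\bar V_i=\sum\mathbb E[u_tu_t'\mid\mathcal F_{t-1}]$, summed over the past views of $i$. By Lemmas 2 and 3 below, outside an event of probability $4/T$, the following hold at all times and for all $i$:
$$\|\hat\theta_i-\theta_i\|_{V_i}\le B, \tag{EC.1}$$
$$\|\theta-\theta_i\|_{\bar V_i}^2\le\lambda\Lambda\quad\text{and}\quad\|\theta-\theta_i\|^2\le\Lambda/E_i\qquad\text{for all }\theta\in\mathcal E_i(7B), \tag{EC.2}$$
$$|\mathcal L|\le K:=Cm(d+2)^2\ell^3. \tag{EC.3}$$
An event of probability $O(1/T)$ contributes at most $C$ to the regret, so we assume these bounds. We take $\Lambda\ge\max\{1,4L^2\}$. Then (EC.2) implies that every entry is within its radius of some true parameter.

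An *era* is a maximal run of periods with the same $k_t$. Each radius changes at most $\log_2(T+1)$ times, so there are at most $K'=CK\ell$ eras.

**Audits.** There are at most $\sum_tA_t$ audits. Also, $\mathbb E A_t\le C\ell\,\mathbb E\sqrt{k_t/T}$, and $k_t\le T$ always. The expected regret from audits is therefore at most $C\ell\sqrt{K'T}$.

**Tests.** Lemma 4 below assigns a pivot cost $c^\dagger(\theta,\Delta)$ to each parameter $\theta$ and direction $\Delta$. With sums over the final dictionary, put
$$S_i(\theta)=\sum_{\vartheta\in\mathcal L}\psi_i\big(c^\dagger(\theta,\vartheta-\theta)\big),\qquad\text{so that}\qquad\sum_i\sum_{\theta\in\mathcal L}S_i(\theta)\le K^2\Psi_\gamma .$$
We claim that at the start of each period, with $i=i_t$,
$$\min\{E_i,\,M_tD_t^2\}\le C\Lambda\,S_i(\tilde\theta_t). \tag{EC.4}$$
This is trivial if $D_t=0$. Otherwise, let $\vartheta$ be the farthest rival, $\Delta=\vartheta-\tilde\theta_t$, and $c^\dagger=c^\dagger(\tilde\theta_t,\Delta)$. We bound the minimum in three ways.

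1. By (EC.2), $E_iD_t^2\le4\Lambda$. So the minimum is at most $\sqrt{E_iM_tD_t^2}\le2\sqrt{\Lambda N_i}$.
2. We have $\rho(\tilde\theta_t)+\rho(\vartheta)\le2\rho(\vartheta)<D_t$. So the true parameters near these two entries are distinct, and they are at most $2D_t$ apart. Hence $D_t\ge\gamma/2$ and $E_i\le16\Lambda/\gamma^2$.
3. Product $i$ has had $M_t-1$ myopic periods with this leader. The leader and the type of each period are chosen before $x_t$ is used. So A-3, Lemma 4 and (EC.2) give
$$C^{-1}(M_t-1)\lambda D_t^2(c_i-c^\dagger)^2\le\|\Delta\|_{\bar V_i}^2\le4\lambda\Lambda.$$
Since $D_t\le2L$, it follows that $M_tD_t^2\le C\Lambda(c_i-c^\dagger)^{-2}$.

Together these bound the minimum by $C\Lambda\psi_i(c^\dagger)$, which proves (EC.4).

In a test, the minimum in (EC.4) is $E_i$. At the last test of product $i$, this is at least the number of its tests. So there are at most $C\Lambda K^2\Psi_\gamma$ tests in total.

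**Myopic periods whose error is visible.** Let $h_t=\|\tilde\theta_t-\theta_{i_t}\|$. By (F1) and (F2), a myopic period has regret at most $Ch_t^2$. Call the period *blind* if $h_t>2D_t$.

In a myopic period, (EC.4) gives $D_t^2\le C\Lambda S_i(\tilde\theta_t)/M_t$. For a fixed product and leader, $M_t$ runs through $1,2,\dots$ over these periods. Hence the myopic periods that are not blind cost at most $C\Lambda\ell K^2\Psi_\gamma$.

**Blind periods.** For a blind period $t$, let $b_t=\lceil32\Lambda/h_t^2\rceil$, so that $h_t^2\le33\Lambda/b_t$. Let $\tau_t$ be the period of the $b_t$-th view of $i=i_t$ after $t$, with $\tau_t=\infty$ if there is none. Let $t'$ be the last period of the era containing $t$.

*Claim: if $\tau_t<t'$, then $A_t<b_t$.*

Suppose that $A_t\ge b_t$. Then the next $b_t$ views of $i$ are audits, so $E_i\ge b_t$ at the end of period $\tau_t$. At that time, Step 4 guarantees an entry $\vartheta\in\mathcal E_i(5B)$. By (EC.2) and Step 4(c),
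$$\|\vartheta-\theta_i\|\le h_t/4\qquad\text{and}\qquad\rho(\vartheta)\le\sqrt{2\Lambda/b_t}\le h_t/4 .$$
Since $\tau_t<t'$, this entry was present with the same radius at the start of period $t$.

By (EC.1), $\|\vartheta-\theta_i\|_{V_i}\le6B$ at the end of period $\tau_t$. The matrix $V_i$ only grows, so the same bound held at the start of period $t$. Thus $\vartheta$ was then in $\mathcal E_i(7B)$. Its distance from the leader was at least $3h_t/4>2\rho(\vartheta)$, so it was a rival and $D_t\ge3h_t/4$. This contradicts blindness and proves the claim.

Now fix $k,\tau\in[T]$. For each blind $t$ with $k_t=k$ and $\tau_t<\tau$, regard $\{A_t\ge b_t\}$ as a coin with success probability $\sqrt{k/T}/b_t$. Because the arrivals are fixed, both the inclusion of this coin and its probability are determined before $A_t$ is drawn.

Apply Lemma 1(a) with $H=3\log T$, and take a union bound over $(k,\tau)$. By the claim, all these coins fail when $\tau$ is the last period $t'$ of era $k$. So with probability at least $1-1/T$, every era $k$ satisfies
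$$\sum_{t\text{ blind in era }k,\ \tau_t<t'}h_t^2\ \le\ 33\Lambda\sum_{t\text{ blind in era }k,\ \tau_t<t'}\frac1{b_t}\ \le\ 99\Lambda\log T\sqrt{T/k}.$$

It remains to treat blind periods with $\tau_t\ge t'$. If such a $t$ is the $j$-th last view of its product in the era, then $b_t\ge\max\{1,j-1\}\ge j/2$. Hence $h_t^2\le66\Lambda/j$, and these periods contribute at most $C\Lambda\ell n$ per era. Summing over eras, blind periods cost at most $C\Lambda\ell(\sqrt{K'T}+nK')$.

**Total.** Since $n\le C\Psi_\gamma$ and $K'\le CK^2$, we obtain
$$R(T)\le C\Lambda\ell\big(\sqrt{K'T}+K^2\Psi_\gamma\big).$$
Substituting $\Lambda$, $K$ and $K'$ proves the theorem. $\square$

We now prove the four lemmas.

**Lemma 1.** *Let finitely many coins $Z_j\in\{0,1\}$ be tossed in sequence, with conditional success probabilities $\pi_j$. Each of the following events has probability at most $e^{-H}$.*

*(a) Some initial segment has no success and has $\sum\pi_j\ge H$.*

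*(b) $\sum Z_j\ge2\sum\pi_j+H$.*

*Proof.* The processes $\prod(1-Z_j)e^{\pi_j}$ and $\exp\sum(Z_j-2\pi_j)$ are nonnegative supermartingales starting at one. Apply the maximal inequality. $\square$

**Lemma 2.** *Consider any policy that decides whether to experiment without using $x_t$. With probability at least $1-2/T$, at all times and for all $i$,*
$$\|\hat\theta_i-\theta_i\|_{V_i}\le B_0:=C\sqrt{(d+2)\ell},\qquad \|\Delta\|_{\bar V_i}^2\le2\|\Delta\|_{V_i}^2+C\ell\quad\text{for all }\|\Delta\|\le2L.$$
*On this event, (EC.1) and (EC.2) hold.*

*Proof.* The first bound follows the argument of Miao et al. (2022, Lemma 2). Put $\Delta=\hat\theta_i-\theta_i$ and $Z=\sum(y_t-\mu(u_t'\theta_i))u_t$. Optimality of $\hat\theta_i$ and $\dot\mu\ge l_1$ give
$$\tfrac{l_1}2\big(\|\Delta\|_{V_i}^2-4L^2\big)\le Z'\Delta,\qquad\text{so}\qquad\|\Delta\|_{V_i}\le\tfrac2{l_1}\|Z\|_{V_i^{-1}}+2L.$$
Theorem 1 of Abbasi-Yadkori et al. (2011) applies to conditionally $1$-sub-Gaussian noise. It states that, with probability at least $1-\delta$, we have $\|Z\|_{V_i^{-1}}^2\le\log\det V_i+2\log(1/\delta)$ at all times. Take $\delta=T^{-2}$ and a union bound over the $n\le T$ products.

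For the second bound, let $Y_t=\mathbb 1\{i_t=i\}u_tu_t'/(2+\overline p^2)$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. Since $0\preceq Y_t\preceq I$, we have $e^{-Y_t}\preceq I-Y_t/2$. Therefore
$$\log\mathbb E[e^{-Y_t}\mid\mathcal F_{t-1}]\preceq-\bar Y_t/2.$$
Under this condition, $\operatorname{tr}\exp\sum_t(\bar Y_t/2-Y_t)$ is a supermartingale (Tropp 2011, Lemma 2.1). It starts at $d+2$. The maximal inequality and a union bound give $\bar V_i\preceq2V_i+C\ell I$ for all $i$ and all times, with probability at least $1-1/T$.

For large $C_0$ we have $B_0\le B$, which gives (EC.1). If $\theta\in\mathcal E_i(7B)$, then $\Delta=\theta-\theta_i$ satisfies $\|\Delta\|_{V_i}\le8B$, and so $\|\Delta\|_{\bar V_i}^2\le CB^2$.

Write $\Delta=(\Delta_\alpha,\Delta_\beta)$, and let $p_0$ be the midpoint of the price range. Each experiment adds to $\|\Delta\|_{\bar V_i}^2$ at least
$$\lambda\|\Delta_\alpha+\Delta_\beta p_0e_1\|^2+\Delta_\beta^2(\overline p-\underline p)^2/4\ \ge\ \lambda\|\Delta\|^2/C,$$
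where we used $\lambda\le1$. Thus $(E_i-1)\|\Delta\|^2\le CB^2/\lambda$. Together with $\|\Delta\|\le2L$, this gives (EC.2) for large $C_1$. $\square$

**Lemma 3.** *Suppose each product $i$ is assigned to one of $m$ centers, within distance $N_i^{-1/2}$ of $\theta_i$. On the event of Lemma 2, (EC.3) holds except with probability $2/T$. This does not depend on how the prices are chosen.*

*Proof.* We first count the passes. Give each period a type $(j,k)$, where $j$ is the center of the viewed product and that product's current view count lies in $[2^k,2^{k+1})$. There are at most $Cm\ell$ types.

Consider the first period of type $(j,k)$, with product $i$. Let $\vartheta$ be the candidate created in a slab containing $\theta_i$, and let $\Delta=\vartheta-\theta_i$. Then $\|\Delta\|_{V_i}\le2B_0$ and $|\Delta_\beta|\le1/T$. By A-3 and Lemma 2,
$$\lambda2^k\|\Delta_\alpha\|^2\le2\|\Delta\|_{\bar V_i}^2+2\overline p^2/T\le CB_0^2 .$$

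In any period of the same type, the viewed product $i'$ has $\|\theta_{i'}-\theta_i\|\le2\cdot2^{-k/2}$ and $V_{i'}\preceq C2^kI$. Hence
$$\|\vartheta-\hat\theta_{i'}\|_{V_{i'}}\le CB_0/\sqrt\lambda\le B,$$
where the last step fixes $C_0$. So every pass of this type tosses the coin of $\vartheta$. After at most $J+1$ tosses, $\vartheta$ is in $\mathcal L$, and no further pass of this type occurs. In total there are at most $Cm\ell^2$ passes.

Next we bound the total weight tossed in one pass. Let $\mathcal S$ be the family of sets
$$S=\{\theta\in\Theta:\|\theta-\theta_i\|_W^2\le6B^2\},$$
where $i\in[n]$ and $W$ is positive definite, with entries that are multiples of $1/(d+2)$ and at most $CT$ in absolute value. This family is deterministic, and $H:=\log(T|\mathcal S|)\le C(d+2)^2\ell$.

For each $S$, apply Lemma 1(a) to the coins of candidates in $S$. With probability at least $1-1/T$, every $S$ that contains no dictionary entry has received coins of total probability less than $H$.

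At the start of a pass for product $i$, round $V_i$ to such a matrix $W$. Then $\|W-V_i\|_{\rm op}\le1/2$, so $V_i/2\preceq W\preceq3V_i/2$. By (EC.1),
$$\mathcal E_i(B)\subset S\subset\mathcal E_i(5B).$$
Thus $S$ contains no entry. A candidate of current weight $w$ has already received coins of total probability $w-2^{-J}$, and the pool has at most $2^J$ candidates. So the pass tosses total weight at most $H+1$.

Lemma 1(b) now gives $|\mathcal L|\le1+Cm\ell^2(H+1)+\log T$, except with probability $1/T$. $\square$

**Lemma 4 (Pivot cost).** *For every $\theta\in\Theta$ and $\Delta\in\mathbb R^{d+2}$, there is $c^\dagger(\theta,\Delta)\in[\underline c,\overline c]$ such that, for all $c\in[\underline c,\overline c]$,*
$$Q(c):=\int\big(\Delta_\alpha'x+\Delta_\beta\,p^*(\theta,x,c)\big)^2d\nu(x)\ \ge\ C^{-1}\lambda\|\Delta\|^2(c-c^\dagger)^2 .$$

*Proof.* If $\Delta_\beta=0$, then $Q(c)\ge\lambda\|\Delta\|^2$ and any $c^\dagger$ works. Otherwise, let $p^\times(x)$ be the projection of $-\Delta_\alpha'x/\Delta_\beta$ onto the price range. By (F3),
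$$|\Delta_\alpha'x+\Delta_\beta p^*|\ \ge\ |\Delta_\beta|\,|p^*-p^\times(x)|\ \ge\ C^{-1}|\Delta_\beta|\,\big|c-\varphi_{\theta,x}(p^\times(x))\big| .$$
Let $|\nu|$ be the total mass of $\nu$. It is at least $\lambda$, because the first coordinate of $x$ is one. Define $c^\dagger$ as the $\nu$-average of $\varphi_{\theta,x}(p^\times(x))$, projected onto the cost range. Jensen's inequality gives
$$|\nu|\,\Delta_\beta^2(c-c^\dagger)^2\le CQ(c).$$
Also, $\lambda\|\Delta_\alpha\|^2\le2Q(c)+2\overline p^2|\nu|\Delta_\beta^2$. Multiply this by $(c-c^\dagger)^2\le C$ and combine the two bounds. $\square$

## EC.2 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *Consider two instances that differ only in the demand function of product $i$, which is $F$ or $\tilde F$ and does not depend on covariates. Assume both take values in $[l_0,1-l_0]$ and satisfy A-2, with optimal prices $p^*$ and $\tilde p^*$. Suppose that*
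$$|F(p)-\tilde F(p)|\le Cg(|p-p^*|+\delta)\ \text{ for all }p,\qquad|p^*-\tilde p^*|\ge g/C.$$
*Let $R_i$ and $\tilde R_i$ be a policy's regrets on product $i$ in the two instances. Then*
$$R_i\ge g^{-2}\qquad\text{or}\qquad R_i+\tilde R_i\ge C^{-1}\min\{N_ig^2,\delta^{-2}\}.$$

*Proof.* Suppose $R_i<g^{-2}$, and let $k\le\min\{N_i,\lceil(g\delta)^{-2}\rceil\}$. Let $P$ and $\tilde P$ be the laws of the history up to the posting of the $k$-th price of product $i$. Only purchases of this product contribute to their divergence. By the chain rule and A-2,
$$\mathrm{KL}(P,\tilde P)\le Cg^2\big(R_i+(k-1)\delta^2\big)\le C.$$
The Bretagnolle–Huber inequality states that $P(G)+\tilde P(G^c)\ge e^{-\mathrm{KL}(P,\tilde P)}/2$ for any event $G$ (Lattimore and Szepesvári 2020, Theorem 14.2). Let $G$ be the event that the $k$-th price is closer to $\tilde p^*$ than to $p^*$. Then the two expected regrets at this view sum to at least $g^2/C$. Sum over $k$. $\square$

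We apply the lemma to parameters in the disc around $\theta^\circ$, and omit $x$ from the notation. The *rotation* of $\theta$ by $g$ about a price $p^\times$ is the parameter $\tilde\theta$ with
$$u'\tilde\theta-u'\theta=g(p-p^\times).$$
If $|p^\times-p^*|\le\delta$, the first hypothesis of Lemma 5 holds. For the second, (F3) gives
$$\varphi_{\tilde\theta}(p^*)-c_i=\big(1/\tilde\beta-1/\beta\big)\,\chi(\alpha+\beta p^*)+O(g\delta).$$
The first term has magnitude at least $g/C$. So for $\delta$ below a small constant, (F3) yields $|p^*-\tilde p^*|\ge g/C$.

Below, $g\le\epsilon_0$, $\delta\le Cg$, and all parameters are within $Cg$ of $\theta^\circ$. We choose $\epsilon_0$ small enough that the parameters lie in the disc and Lemma 5 applies.

**Proof of (a).** Let $c$ attain $\Psi_\gamma$, and put $w_i=\psi_i(c)^{-1/2}\in[T^{-1/4},C]$. Grouping the $w_i$ dyadically gives $w\in[\gamma,C]$ such that $S=\{i:w_i\le w\}$ satisfies
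$$|S|/w^2\ge\Psi_\gamma/(C\log T).$$
Every $i\in S$ has $N_i\ge w^{-4}$ and $|c_i-c|\le w$.

Let $g=\min\{w,\epsilon_0\}$, so that $g\ge\gamma$ and $g\ge w/C$. There are a cost $c'$ and a set $S'\subset S$ with $|S'|\ge|S|/C$ whose costs are all within $g$ of $c'$. Take $\theta^\circ$ and its rotation by $g$ about $p^*(\theta^\circ,c')$. These two parameters are at least $g$ apart.

Assign the products to them independently and uniformly. For $i\in S'$, condition on the other assignments and apply Lemma 5 with $\delta=Cg$, which (F2) permits. The average regret of product $i$ is at least $w^{-2}/C$. Summing over $S'$ proves (a).

The same argument with $S=[n]$ and $g=\epsilon_0$ shows that $R_2^*\ge n/C$.

**Proof of (b).** For product $i$ in group $j$, let $g_i^2=\sqrt{T_j}/N_i$. Start with every product at $\theta^\circ$. Independently in each group, select no product with probability $1/2$, and select product $i$ with probability $N_i/(2T_j)$. If the selected product has $g_i\le\epsilon_0$, rotate its parameter by $g_i$ about its own optimal price. This creates at most $m$ clusters.

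Condition on the other groups, and apply Lemma 5 with $\delta=0$. If $g_i\le\epsilon_0$, the average regret of product $i$ is at least
$$\tfrac12R_i+\tfrac{N_i}{2T_j}\tilde R_i\ \ge\ C^{-1}\min\Big\{g_i^{-2},\frac{N_i^2g_i^2}{T_j}\Big\}=C^{-1}\frac{N_i}{\sqrt{T_j}} .$$
Every other product has $N_i/\sqrt{T_j}<\epsilon_0^{-2}$. Hence
$$R_m^*\ge C^{-1}\Big(\sum_j\sqrt{T_j}-n\epsilon_0^{-2}\Big).$$
Combining this with $R_m^*\ge n/C$ proves (b).

**Proof of (c).** Let $g=\epsilon_0N^{-1/4}$, $k=\lfloor m/2\rfloor$ and $h=(\overline p-\underline p)/k^2$. For $\xi\in[0,h]$ and $a,b\in\{0,\dots,k-1\}$, define $2k$ parameters by
$$u'\theta^{(a)}=u'\theta^\circ+g(p-\underline p-\xi-akh),\qquad u'\theta^{[b]}=u'\theta^\circ+gbh .$$
Then $\theta^{(a)}$ is the rotation of $\theta^{[b]}$ by $g$ about $\underline p+\xi+(ak+b)h$. So each of the $k^2$ consecutive price intervals of length $h$ contains one crossing.

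For uniform $\xi$, each price $p^*(\theta^\circ,c_i)$ is within $g$ of a crossing with probability at least $\min\{1,g/h\}$. Fix a $\xi$ for which at least $n\min\{1,g/h\}$ products have this property. Assign each of them independently and uniformly to the two parameters of its crossing. Assign the rest to $\theta^{[0]}$.

By (F2) and Lemma 5 with $\delta=Cg$, each such product has average regret at least $\sqrt N/C$. Since $g/h\ge m^2N^{-1/4}/C$, part (c) follows. $\square$

**Proof of Corollary 1.** The first statement follows from Theorem 1 and Theorem 2(a,b), using two clusters in the lower bounds.

For the second, the lower bound is Theorem 2(b), with nearly equal groups, together with Theorem 2(c). One upper bound is Theorem 1 with (1).

For the other upper bound, price each product separately. At its $k$-th view, experiment if $E_i\le\sqrt k$, and otherwise post $p^*(\hat\theta_i,x_t,c_i)$. By (EC.2), this has regret at most $C\Lambda\sum_i\sqrt{N_i}\le C\Lambda\sqrt{nT}$. $\square$

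## EC.3 Proof of Theorem 3

**Upper bound.** Let $K$ be the bound (EC.3) with $m=1/\omega$. If $n<2K^2/\omega$, separate pricing has regret $\tilde O(\sqrt N)$, which suffices. So assume $n\ge2K^2/\omega$.

Modify DAP in three ways. Remove the audits. Use the neighborhood $\mathcal L\cap\mathcal E_i(B')$, where $B'$ is a large constant times $\sqrt{\Lambda K^5}/\omega$. Treat every member of the neighborhood as a rival. Step 4 is unchanged, so Lemmas 2 and 3 still apply.

We claim that after round $k$, each cluster parameter $\theta$ has an entry $\vartheta$ with
$$\|\vartheta-\theta\|^2\le\frac{C\Lambda K^5}{\omega^2k}. \tag{EC.5}$$
Every product $i$ in the cluster has an entry in $\mathcal E_i(5B)$. If one of them has $E_i\ge k/2$, then (EC.2) gives the claim.

Otherwise, each of them has used some leader in at least $k/(2K)$ myopic periods. At least $\omega n/K^2\ge2$ of them share both the entry $\vartheta$ and that leader $\tilde\theta$. Since costs are evenly spaced, one of these products has
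$$|c_i-c^\dagger(\tilde\theta,\vartheta-\theta)|\ge\frac{\omega}{CK^2}.$$
For this product, Lemma 4 and (EC.2) give
$$\frac k{2K}\cdot\frac{\lambda\|\vartheta-\theta\|^2\omega^2}{CK^4}\le\|\vartheta-\theta\|_{\bar V_i}^2\le\lambda\Lambda,$$
which proves (EC.5).

In round $k+1$, each product has $V_i\preceq CkI$ when its price is set. By (EC.5) and the choice of $B'$, the entry $\vartheta$ of its cluster is in its neighborhood. Hence
$$h_t^2\le2D_t^2+\frac{C\Lambda K^5}{\omega^2k}.$$
The last term sums to $\tilde O(n)$ over the horizon, and the first round costs at most $Cn$.

The proof of (EC.2) applies to $\mathcal E_i(B')$ with $\Lambda$ replaced by $C_1B'^2/\lambda$. With this replacement and $\gamma=0$, inequality (EC.4) holds as before, because its second bound is not needed. So the tests and the terms $D_t^2$ in myopic periods cost $\tilde O(\Psi_0)$. Now use (1).

**Lower bound.** Repeat the proof of Theorem 2(a) with $\gamma=0$, but fix $\lceil n/4\rceil$ products at each of the two parameters. Since $n\ge8$, at least $n/4$ products remain free, and we can choose them to include at least a quarter of $S'$. Both clusters then have at least $\omega n$ products, and the regret is still at least $\Psi_0/(C\log T)$. $\square$

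## EC.4 Proof of Theorem 4

**The policy.** Make each product a *scout* independently with probability $1/N$. Fix grids of mesh at most $N^{-1/2}$ for prices and costs, with at most $CN$ price–cost pairs. Each other product keeps a current grid price, which is initially arbitrary.

Work in stages of $2k$ rounds, for $k=k_0,2k_0,4k_0,\dots$, where $k_0=\lceil C_2^2\log^2T\rceil$ and $C_2$ is a large constant. We may assume $k_0\le N$, since otherwise any policy has regret $\tilde O(n)$. In the stage with parameter $k$, put
$$\epsilon=\frac{C_2\log T}{\sqrt k}\le1,\qquad\sigma=\tfrac18\,\epsilon^{(s-1)/s}\le\tfrac18\sqrt\epsilon .$$

In the first $k$ rounds, each scout draws a uniform grid pair $(p,c)$. It uses half of these views to measure its sales frequency at $p$. It uses the other half to estimate the optimal price of its own demand function at cost $c$, and it *reports* this price.

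The estimate uses $\lceil\log_2T\rceil$ bisection steps on the sign of the profit derivative. Each derivative is estimated by a higher-order finite difference, as in Fabian (1967). Specifically, we interpolate the empirical profit at $s$ points, starting at the query price and moving toward the interior with spacing $\zeta^{1/s}$, where $\zeta=\epsilon/C_2$.

Meanwhile, every other product posts its current price $p$ and measures its sales frequency. A scout *matches* this product if it drew the price $p$ and the grid cost nearest to $c_i$, and the two frequencies differ by at most $\epsilon$. In the last $k$ rounds, the product does one of two things.

- If there are matches and all their reports are within $\sqrt\epsilon/2$ of each other, it adopts and posts one report.
- Otherwise it runs a *local search*. It posts $M$ equally spaced prices in $[p-2\sqrt\epsilon,p+2\sqrt\epsilon]\cap[0,1]$ equally often, where $M$ is a large constant. It then adopts the price with the highest empirical profit.

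The adopted price, rounded to the grid, becomes its current price. Scouts post arbitrary prices in these rounds.

**Accuracy.** By Hoeffding's inequality, with probability at least $1-1/T$, every empirical mean of $v$ purchases has error at most $C\sqrt{\log T/v}$. Choose $M$ large, and then $C_2$ large. On this event:

1. The frequencies used for matching have error at most $\epsilon/2$.
2. Each derivative estimate has error at most $C\zeta/\zeta^{1/s}+C\zeta^{(s-1)/s}$. By strong concavity, a bisection step can err only within $C\zeta^{(s-1)/s}$ of the optimum. So, including the rounding of the cost, a matching scout with demand $G$ reports a price within $\sigma$ of $p^*(G,c_i)$.
3. If the window of a local search contains the optimum, the selected price loses at most $C\epsilon/M^2+C\sqrt M\epsilon/C_2$ in profit. It is therefore within $\sqrt\epsilon/2$ of the optimum.

Scouts cost at most $Cn$ in expectation. Clusters with fewer than $n/N$ products cost at most $Cmn$.

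Every other cluster has at least $N^3$ products. In a given stage, it has no scout at a given grid pair with probability at most $e^{-N/C}$. By a union bound, all these clusters have scouts at all pairs in all stages, except with probability $Cm/N$. This exception costs at most $Cmn$. We now consider the non-scout products in these clusters.

**Regret of one product.** We show by induction that the current price is within $2\sqrt\epsilon$ of the optimum at the start of each stage. This holds in the first stage, where $\epsilon\ge1/2$.

A scout from the product's own cluster always matches. So an adopted report is within $\sqrt\epsilon/2+\sigma$ of the optimum. After rounding, both an adopted report and the result of a local search are within $\sqrt\epsilon$ of it. Since the next stage replaces $\epsilon$ by $\epsilon/\sqrt2$, the induction continues.

Let product $i$ have demand $F$, current price $p$ and optimal price $q_i$. Define
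$$\Gamma_i=\max\big\{|p^*(G,c_i)-q_i|:\ G\text{ is a true demand function with }|G(p)-F(p)|\le2\epsilon\big\}.$$
Every matching report is within $\Gamma_i+\sigma$ of $q_i$. In particular, a local search occurs only if $2(\Gamma_i+\sigma)>\sqrt\epsilon/2$. So the regret in the second half of this stage and the first half of the next is at most
$$Ck\big(\min\{\Gamma_i^2,\epsilon\}+\sigma^2\big). \tag{EC.6}$$

Let $G$ attain $\Gamma_i$, and put $f=G-F$. Taylor's theorem gives the first bound below, and strong concavity then gives the second:
$$|f(q_i)|\le C\big(\epsilon+\sqrt\epsilon\,|f'(q_i)|\big),\qquad\Gamma_i\le C\big(|f(q_i)|+|f'(q_i)|\big)\le C\big(\epsilon+|f'(q_i)|\big). \tag{EC.7}$$

**Counting the products.** Fix $F$ and $G$. Products with $|f'(q_i)|<\epsilon$ have $\Gamma_i\le C\sigma$. Group the others by the value $g\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $g\le|f'(q_i)|<2g$.

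We use local polynomial approximation, in the spirit of Yomdin (1983). Split $[0,1]$ into at most $Cg^{-1/(s-1)}$ pieces, on each of which $f'$ is within $g/4$ of a polynomial $P$ of degree at most $s-2$. On each piece, the set $\{|P|\ge3g/4\}$ has at most $2s$ components. It contains $\{|f'|\ge g\}$, and on it $|f'|\ge g/2$.

Thus $f$ is monotone on each component, with slope at least $g/2$ in magnitude. By (EC.7), the relevant $q_i$ in one component lie in an interval of length $C(\epsilon/g+\sqrt\epsilon)$.

The optimal prices within a cluster are at least $1/(Cn)$ apart. To see this, note that the profit derivative at $q_i$ under cost $c_j$ equals $(c_i-c_j)F'(q_i)$. Its magnitude is at most $C|q_i-q_j|$, and $|F'(q_i)|=F(q_i)/|q_i-c_i|\ge1/C$.

Since $n\sqrt\epsilon\ge1$, the group with value $g$ contributes to $\sum_i\min\{\Gamma_i^2,\epsilon\}$ at most
$$Cn\,g^{-1/(s-1)}\Big(\frac\epsilon g+\sqrt\epsilon\Big)\min\{g^2,\epsilon\}\ \le\ Cn\,\epsilon^{\frac32-\frac1{2(s-1)}}.$$
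The inequality follows by treating $g\le\sqrt\epsilon$ and $g\ge\sqrt\epsilon$ separately, using $s\ge2$.

Now sum (EC.6) over products, using at most $m^2$ pairs $(F,G)$ and $C\log T$ values of $g$. The result is
$$\tilde O\big(m^2nk^{s/(4s-4)}+nk^{1/s}\big).$$
We have $1/s\le s/(4s-4)$, because $(s-2)^2\ge0$. Summing over stages and adding $Cnk_0$ for the initial rounds proves the upper bound.

**Lower bound.** Let $g=\epsilon_0N^{-1/4}$ and $h=N^{-1/(4s-4)}$, with $\epsilon_0$ a small constant. Define
$$\tilde F=F^\circ+f,\qquad f(p)=gh\sin\big((p-\xi)/h\big).$$
The function $f$ and its first $s$ derivatives are bounded by $gh^{1-s}=\epsilon_0$, so $\tilde F\in\mathcal D_s$. Also, $g\le\epsilon_0h$.

Averaging $\xi$ over a period gives a value for which at least $ng/(Ch)$ products have $q_i=p^*(F^\circ,c_i)$ within $g$ of a zero of $f$. For these products,
$$|f(p)|\le g(|p-q_i|+g)\qquad\text{and}\qquad|f'(q_i)|\ge g/2.$$
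The profit derivative at $q_i$ under $\tilde F$ is $f(q_i)+(q_i-c_i)f'(q_i)$. Since $|q_i-c_i|\ge l_0/L$, its magnitude is at least $g/C$. So the two optimal prices differ by at least $g/C$.

Assign the products independently and uniformly to $F^\circ$ and $\tilde F$. By Lemma 5 with $\delta=g$, each of the products above has average regret at least $\sqrt N/C$. The total is at least
$$C^{-1}n\sqrt N\,\frac gh\ \ge\ C^{-1}nN^{s/(4s-4)}.\qquad\square$$
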